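# Consistent Update Synthesis for Common Belief via Least Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Update synthesis asks for one action model that establishes a goal formula in all the situations it is meant for. We study this problem for goals with common belief. The situations are finite KD45 models in which a basic modal background formula is commonly believed. The updates are finite K45 action models with basic modal preconditions. They must keep all beliefs consistent and leave prescribed (higher-order) beliefs untouched. A goal can then be attainable in each situation although no single action model attains it in all of them. We prove two results. (I) If common belief occurs only positively in the goal, the existence of a suitable action model is 2EXPTIME-complete. When one exists, exponentially many events and preconditions of doubly exponential modal depth suffice. For these goals it is also decidable whether a single action model can be executable, and successful, exactly where the goal is attainable. (II) With one negative occurrence of common belief in the goal, both problems are undecidable, already for two agents.

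## 1 Introduction

*Epistemic logic* [8] describes what the agents of a distributed system believe about the system and about one another. *Dynamic epistemic logic* [2, 6] describes how communication changes these beliefs. A communication event is given by an *action model*, a finite structure whose events are guarded by preconditions. *Update synthesis* starts from a goal formula and looks for an action model that brings it about. Hales [10] proved that, in basic modal logic, one action model computed from the goal succeeds in every Kripke model in which any action model does.

Schlögl, Kuznets, and Cignarale [19] added requirements that come from fault-tolerant systems: an update should keep the agents' beliefs consistent and should not leak to agents it does not concern. They met these requirements, with minimal change, for goals built from conjunctions and positive belief operators over propositional formulas. They left negations, disjunctions, and group updates open. The characteristic purpose of a group update is *common belief*, the doxastic counterpart of the condition needed for simultaneous coordinated action [8]. Admitting it in goals raises two difficulties:

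- Whether a world can be kept without making somebody's higher-order beliefs inconsistent may depend on beliefs of every order. A precondition inspects only finitely many orders. Thus Hales' theorem fails (Example 1), and there is no evident bound on the depth of the preconditions worth trying.
- An action model can make several copies of a world, and different copies may be responsible for success in different models. Thus there is no evident bound on the number of events either.

We overcome both difficulties for all goals in which common belief occurs positively. Individual beliefs may be negated and combined freely. The task may specify a commonly believed basic modal background formula, a condition under which the update must be executable, and a pattern of beliefs to be left untouched. Over finite KD45 models, the existence of a finite K45 action model for such a task is 2EXPTIME-complete (Theorems 18 and 21). It is also decidable whether the conclusion of Hales' theorem holds for the task (Theorem 19). Positivity cannot be dropped: both questions are undecidable for goals with one negative occurrence of common belief (Theorem 20).

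The decision procedure has two parts. First, among all belief states that agree up to a high order, one is the worst case for all events of a given action model at once. This reduces synthesis to finding a modally definable post-fixed point of a monotone operator. Second, although there need not be a greatest such post-fixed point, there is always one that is best with respect to a finite invariant, its *profile*. We compute this profile.

*Related work.* Hales' theorem was extended to K45 and S5 by French, Hales, and Tay [9], and to arrow updates by van Ditmarsch et al. [7], who distinguish *valid* from *global* synthesis. These results and those of [19] concern goals without common belief. The refinement μ-calculus [4] handles fixed-point goals over arbitrary Kripke models, but quantifies over refinements of each model separately. The undecidability of epistemic planning [1, 3] concerns sequences of given actions applied to a given model. A closer relative is unification, where one substitution has to make a formula true everywhere; for K it was recently shown to be undecidable [17].

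Modal definability [16] and modal separability [13] are decidable for the μ-calculus, and our stabilization argument follows the same idea of comparing models that agree to a large depth. A separator, however, need not be inductive, as our preconditions must be. The depth of preconditions plays the role of lookahead in delay games, which have been solved on words [12, 14] and, for deterministic top-down specifications, on finite trees [15]. We also use Hintikka sets in the manner of Pratt [18], and the idea of $k$-induction [20].

*Paper organization.* Section 2 gives an example and defines the problem. Section 3 solves it for positive goals. Section 4 proves undecidability in general and the matching lower bound for positive goals. Section 5 concludes.

## 2 Formal Preliminaries and Motivation

The set $\mathcal A$ of agents, with $|\mathcal A|\ge2$, and the set of atoms are finite and are part of the input. The language $\mathcal L_C$ is given by
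$$\varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid B_i\varphi\mid C_G\varphi ,$$
where $i\in\mathcal A$ and $\varnothing\ne G\subseteq\mathcal A$. Its fragment without $C_G$ is $\mathcal L$. We write $\widehat B_i$ for $\neg B_i\neg$ and $C$ for $C_{\mathcal A}$. A formula is *positive* if every $C_G$ in it lies under an even number of negations. We write positive formulas using literals, $\top,\bot,\wedge,\vee,B_i,\widehat B_i$, and $C_G$. Every formula of $\mathcal L$ is positive.

Initial Kripke models are finite and KD45: each accessibility relation $R_i$ is serial, transitive, and euclidean. The formula $B_i\varphi$ holds at $w$ if $\varphi$ holds at all $R_i$-successors of $w$. The formula $C_G\varphi$ holds at $w$ if $\varphi$ holds at the end of every nonempty path from $w$ along relations of agents in $G$. We use the *small model property*: a formula of $\mathcal L_C$ that has a KD45 model has one of at most exponential size [8, 11].

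**Example 1** (Two replicas). Let $p_1$ and $p_2$ say that value 1, respectively value 2, has been committed. Replicas $a$ and $b$ commonly believe
$$\theta=\neg(p_1\wedge p_2)\wedge\bigwedge_{i\in\{a,b\}}\bigl((p_1\to B_ip_1)\wedge(p_2\to B_ip_2)\bigr).$$
We want $a$ to believe of one of the values that it is commonly ruled out:
$$\varphi=B_aC\neg p_1\vee B_aC\neg p_2 .$$

In each model this can be done consistently. Let every agent retain one world, up to bisimilarity, from each of its belief sets. What remains of $a$'s beliefs is a chain: $a$ considers only $w_1$ possible, there $b$ considers only $w_2$ possible, and so on. Once an atom holds on the chain it persists, so one of the two atoms never holds.

Nevertheless, no action model works in all models. Suppose its preconditions have modal depth at most $k$. Let $a$ consider two worlds possible, each starting a chain with no true atom in its first $k+1$ worlds. From then on, let $p_1$ hold on one chain and $p_2$ on the other. No precondition separates the two initial worlds. An update that leaves $a$ consistent therefore keeps both, and consistency of higher-order beliefs forces it to keep both chains in full. So $\varphi$ fails.

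**Definition 2** (Pointed update). An *action model* $\mathcal U$ consists of a finite set $E$ of events, transitive and euclidean relations $Q_i$ on $E$, preconditions $\mathsf{pre}\colon E\to\mathcal L$, and a set of *points* in $E$. The product $\mathcal M\otimes\mathcal U$ consists of the pairs $(w,\alpha)$ with $\mathcal M,w\vDash\mathsf{pre}(\alpha)$. Its relations are defined componentwise, and $(w,\alpha)$ has the valuation of $w$. The *pointed update* at $(w,\alpha)$ is the part reachable from this pair [19]. It is *consistent* if all its relations are serial.

We call $\mathcal U$ *executable* at $w$ if the precondition of some point holds at $w$. It *achieves* $\varphi$ at $w$ if it is executable there and every such point yields a consistent pointed update satisfying $\varphi$.

**Definition 3** (Scope). A *scope* is a finite set $Z$ with distinct elements $z_0$ and $-1$, and with operations $z\mapsto z\cdot i$ for $i\in\mathcal A$ such that $(z\cdot i)\cdot i=z\cdot i$ and $(-1)\cdot i=-1$. An action model *respects* $Z$ if there is a map $\pi\colon E\to Z$ such that:

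- points are mapped to $z_0$, and $\alpha Q_i\beta$ implies $\pi(\beta)=\pi(\alpha)\cdot i$;
- exactly one event, the *sink*, is mapped to $-1$, and its precondition is $\top$;
- if $\pi(\alpha)\cdot i=-1$, then $Q_i(\alpha)$ consists of the sink.

A world paired with the sink is bisimilar to the original world. Hence, if $z_0\cdot i=-1$, the beliefs of $i$ do not change, and similarly for nested beliefs. The frames of the privatized action models of [19] are scopes. An update private to a group $G$ is specified by $z_0\cdot i=z_0$ for $i\in G$ and $z_0\cdot i=-1$ otherwise. For $G=\mathcal A$ we get the *trivial scope*, which every action model respects once an isolated sink is added.

**Definition 4** (Synthesis task). A *task* consists of a *background* $\theta\in\mathcal L$, a *trigger* $\psi\in\mathcal L_C$, a *goal* $\varphi\in\mathcal L_C$, and a scope $Z$. A pointed model is *legal* if it satisfies $C\theta$. A *solution* is an action model respecting $Z$ that

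1. is executable at every legal pointed model satisfying $\psi$, and
2. achieves $\varphi$ at every legal pointed model at which it is executable.

The goal is *attainable* at a pointed model if some action model respecting $Z$ achieves it there. A *global solution* is defined like a solution, except that (1) is required only where the goal is attainable.

For $\psi=\top$, solutions correspond to valid synthesis [7]. Global solutions correspond to the form of Hales' theorem in [9, 10].

It will be convenient to treat the belief sets of the agents as objects in their own right.

**Definition 5** (Belief structure). A *belief structure* is a finite set of *states*, each owned by an agent. Each $i$-state $x$ has a nonempty set of *options* $o=(v,(y_j)_{j\ne i})$, where $v$ is a valuation and $y_j$ is a $j$-state. A *world* is a valuation together with one state for each agent. We write $x\cdot o$ for the world obtained by adding $x$ to $o$. The $R_i$-successors of a world with $i$-state $x$ are the worlds $x\cdot o$ for the options $o$ of $x$. A structure and its states are *legal* if $\theta$ holds at $x\cdot o$ for every state $x$ and every option $o$ of $x$.

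Every world of a legal structure is a legal pointed model. Conversely, take a legal pointed model and restrict it to its reachable part. Use the pairs $(i,R_i(u))$ as states, with one option for each member of $R_i(u)$. The result is a legal structure with a world bisimilar to the given point. Updates preserve bisimilarity [6], so it suffices to consider legal structures. Note that disjoint unions of legal structures are legal.

**Definition 6** (Agreement up to order $n$). Any two states with the same owner, possibly in different structures, are $\approx_0$-equivalent. Two options, or two worlds, are $\approx_n$-equivalent if they have the same valuation and their corresponding states are $\approx_n$-equivalent. Finally, $x\approx_{n+1}x'$ if each option of either state is $\approx_n$-equivalent to an option of the other.

The usual inductions show that $\approx_{n+1}$ refines $\approx_n$, and that $\approx_n$-equivalent worlds agree on $\mathcal L$-formulas of modal depth at most $n$. They also show that $\approx_n$ has finitely many classes, each defined by such a formula.

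**Definition 7** (Colors). Let $C^i_G\eta$ be a new operator meaning $B_i(\eta\wedge C_G\eta)$, so that $C_G\eta$ is equivalent to $\bigwedge_{i\in G}C^i_G\eta$. Each of $B_i,\widehat B_i,C_G,C^i_G$ adds one to modal depth. The set $\mathrm{Sub}_i(\chi)$ contains the subformulas $B_i\eta$ and $\widehat B_i\eta$ of $\chi$, and $C_G^i\eta$ for each subformula $C_G\eta$ with $i\in G$. The truth of these formulas depends only on the $i$-state. The *color* $\mathrm{col}(x)$ of an $i$-state consists of $i$ and the members of $\mathrm{Sub}_i(\theta\wedge\psi)$ true at $x$.

**Lemma 8** (Compositionality). *The set of pairs $(v,(\mathrm{col}(y_j))_{j\ne i})$, taken over the options of $x$, determines $\mathrm{col}(x)$ and whether $\theta$ holds at all worlds $x\cdot o$. Moreover, a legal $x$ has at most $|\mathrm{Sub}_i(\theta\wedge\psi)|+1$ options such that every subset of its options containing these gives a new legal state of the same color.*

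*Proof.* Use induction on formulas. The truth of $\eta$ at $x\cdot o$ is determined by $v$, the colors of the $y_j$, and the truth of $\mathrm{Sub}_i(\eta)$ at $x$. This settles $B_i\eta$ and $\widehat B_i\eta$. By transitivity, $C_G^i\eta$ holds at $x$ iff, for every option, $\eta$ holds at $x\cdot o$ and $C^j_G\eta$ holds at $y_j$ for all $j\in G\setminus\{i\}$. For the second claim, keep one arbitrary option, a witness for each true $\widehat B_i\eta$, and a counterexample to each false $B_i\eta$ or $C_G^i\eta$. ∎

## 3 Consistent Update Synthesis: Positive Common Belief

Fix a task with a positive goal $\varphi$. Put
$$\mathsf{con}=\bigwedge_{i}\widehat B_i\top,\qquad\varphi^+=\varphi\wedge\mathsf{con}\wedge C\,\mathsf{con},\qquad\Sigma_i=\mathrm{Sub}_i(\varphi^+).$$
The formula $\varphi^+$ is positive. It holds after an update iff the pointed update is consistent and satisfies $\varphi$.

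**Definition 9** (Promises and drafts). An *$i$-promise* is a pair $(z,\Gamma)$ with $z\in Z$, $z\cdot i=z$, and $\Gamma\subseteq\Sigma_i$. Let $P_i$ be the set of $i$-promises and $P$ their disjoint union.

A *draft* is a tuple $e=(z,v,(\Gamma_j)_{j\in\mathcal A})$ with *position* $z\in Z$, valuation $v$, and $\Gamma_j\subseteq\Sigma_j$. Its $j$-promise is $e_j=(z\cdot j,\Gamma_j)$. For subformulas $\eta$ of $\varphi^+$, define $e\Vdash\eta$ as follows. Literals are evaluated by $v$, and constants, $\wedge$, and $\vee$ as usual. A member of $\Sigma_j$ is forced iff it lies in $\Gamma_j$. The formula $C_G\eta$ is forced iff $C^j_G\eta\in\Gamma_j$ for all $j\in G$.

For an $i$-promise $q=(z,\Gamma)$, let $E(q)$ consist of the drafts with position $z$ and $\Gamma_i=\Gamma$ that force $\eta$ for each $B_i\eta\in\Gamma$, and force both $\eta$ and $C_G\eta$ for each $C_G^i\eta\in\Gamma$.

**Definition 10** (Inductive labelings). A *labeling* $\lambda$ assigns a subset of $P_i$ to each $i$-state. A draft $e$ *fits* an option $(v,(y_j)_{j\ne i})$ under $\lambda$ if its valuation is $v$ and $e_j\in\lambda(y_j)$ for all $j\ne i$. Define a labeling $F(\lambda)$ by letting $q=(z,\Gamma)\in F(\lambda)(x)$ iff

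- **(F1)** for each $\widehat B_i\eta\in\Gamma$, some $e\in E(q)$ with $e\Vdash\eta$ fits some option of $x$;
- **(F2)** if $z=-1$, then every option of $x$ is fitted by some $e\in E(q)$.

The operator $F$ is monotone for pointwise inclusion. A labeling is *inductive* if $\lambda\subseteq F(\lambda)$. A labeling of all legal states is *$k$-local* if it is constant on $\approx_k$-classes, and *local* if it is $k$-local for some $k$.

A tuple $(v,(S_i)_i)$ with $S_i\subseteq P_i$ is *good* if some draft $e$ with position $z_0$ and valuation $v$ forces $\varphi^+$ and has $e_i\in S_i$ for all $i$. A labeling $\lambda$ is *good at* a world $(v,(x_i)_i)$ if $(v,(\lambda(x_i))_i)$ is good.

Observe that $F$ maps $k$-local labelings to $(k+1)$-local ones.

**Lemma 11** (From labelings to action models). *For each $k$-local labeling $X$ there is an action model $\mathcal U_X$ respecting $Z$, with exponentially many events and preconditions of depth at most $k$, with the following property. On every legal structure on which $X$ is inductive, $\mathcal U_X$ is executable exactly where $X$ is good, and achieves $\varphi$ there.*

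*Proof.* For $q\in P_i$, let $\chi_q$ be a formula of depth at most $k$ saying that $X$ assigns $q$ to the current $i$-state. Take the drafts as events and put $Q_i(e)=E(e_i)$. Let $\mathsf{pre}(e)$ be the conjunction of all $\chi_{e_i}$ with a description of the valuation of $e$. The points are the drafts with position $z_0$ that force $\varphi^+$. Every $e'\in Q_i(e)$ has $e'_i=e_i$, so $Q_i$ is transitive and euclidean. The claim about executability is immediate.

We show by induction on $\eta$ that $e\Vdash\eta$ implies $(w,e)\vDash\eta$ for all pairs in the product. The case of $B_i$ follows from the definition of $E(q)$. So does the case of $C_G\eta$, since $\eta$ and $C_G\eta$ are forced along every $G$-path. Let $e\Vdash\widehat B_i\eta$, and let $x$ be the $i$-state of $w$. Then $e_i\in X(x)\subseteq F(X)(x)$. By (F1), some $e'\in E(e_i)$ forces $\eta$ and fits an option $o$ of $x$. Since also $e'_i=e_i\in X(x)$, the pair $(x\cdot o,e')$ belongs to the product and is the required successor. Hence $\varphi^+$ holds at every executable point.

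It remains to introduce the sink. By (F2), each pair $(w,e)$ in which $e$ has position $-1$ is bisimilar to $w$. Also by (F2), if $e$ has position $z$ with $z\cdot i=-1$, then the $i$-successors of $(w,e)$ include such a pair over every $i$-successor of $w$. We may therefore replace all drafts with position $-1$ by one sink, as in Definition 3, without changing the update up to bisimilarity. ∎

For the converse, fix an action model $\mathcal U$ that respects $Z$ through $\pi$. The *$i$-cell* of an event $\alpha$ is $g_i(\alpha)=(\pi(\alpha)\cdot i,\,Q_i(\alpha))$. We write $z_g$ for the first component of a cell $g$ and call the members of the second component the events of $g$. Every event of an $i$-cell $g$ is mapped to $z_g$ and has $i$-cell $g$.

For an $i$-state $x$ and an $i$-cell $g$, consider the pairs $(x\cdot o,\alpha)$ of the product in which $\alpha$ is an event of $g$. Let $\mathrm{Th}(x,g)$ be the set of members of $\Sigma_i$ that are true when these pairs are the $i$-successors. Define
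$$Y_{\mathcal U}(x)=\{(z_g,\mathrm{Th}(x,g))\mid g\text{ is an }i\text{-cell}\}.$$
A pair $(w,\alpha)$ of the product, with $w=(v,(x_j)_j)$, has the draft
$$e(w,\alpha)=\bigl(\pi(\alpha),v,(\mathrm{Th}(x_j,g_j(\alpha)))_j\bigr),$$
which forces exactly the subformulas true at the pair. If $\alpha$ is an event of $g$, then $e(x\cdot o,\alpha)$ lies in $E(z_g,\mathrm{Th}(x,g))$ and fits $o$ under $Y_{\mathcal U}$. This gives (F1). It also gives (F2), because the sink has precondition $\top$. Thus

$$Y_{\mathcal U}\text{ is inductive, and is good wherever }\mathcal U\text{ achieves }\varphi.\tag{1}$$

The labeling $Y_{\mathcal U}$ need not be local. Put
$$\mathrm{Th}_m(x,g)=\bigcap\{\mathrm{Th}(x',g)\mid x'\text{ is legal and }x'\approx_mx\},$$
and call $x$ *$m$-worst* if $\mathrm{Th}(x,g)=\mathrm{Th}_m(x,g)$ for all cells $g$ of its owner. Let $k$ bound the modal depth of $\theta$ and of the preconditions of $\mathcal U$. Let $r$ be the modal depth of $\varphi^+$, and put $K=k+(r+1)^2$.

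**Lemma 12** (Worst cases). *Every legal state $x$ is $\approx_K$-equivalent to a legal $K$-worst state $x^\circ$ whose options contain only $(K-1)$-worst states.*

*Proof.* Take a legal structure $\mathfrak B$ containing $x$ with the following property. For every $\approx_K$-class, cell $g$, and formula $\sigma\in\Sigma_i$, if some legal $y$ in the class has $\sigma\notin\mathrm{Th}(y,g)$, then $\mathfrak B$ contains such a $y$. A finite disjoint union suffices. Both $\mathrm{Th}_K$ and $\mathrm{Th}_{K-1}$ can now be computed within $\mathfrak B$.

Add to $\mathfrak B$ a new state $\langle y,m,s\rangle$, with the owner of $y$, for all $y\in\mathfrak B$, $s\ge1$, and $k+s^2\le m\le K$. Put $\langle y,m,0\rangle=y$. For an option $o$, let $\langle o,m,s\rangle$ result from replacing each state $y$ in $o$ by $\langle y,m,s\rangle$. The options of a new state $\langle y,m,s\rangle$ are all $\langle o,m-1,s'\rangle$ such that

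- $o$ is an option of some $y'\in\mathfrak B$ with $y'\approx_my$, and
- $s'\ge s-1$ and $k+(s')^2\le m-1$.

The value $s'=s-1$ is always allowed. Induction on $m$ therefore gives $\langle y,m,s\rangle\approx_my$. Since $m-1\ge k$, the worlds $\langle y,m,s\rangle\cdot\langle o,m-1,s'\rangle$ and $y'\cdot o$ agree on $\theta$ and on all preconditions. In particular, the extended structure is legal.

**Claim.** If $\sigma\in\mathrm{Th}(\langle y,m,s\rangle,g)$ has depth at most $s$, then $\sigma\in\mathrm{Th}(y',g)$ for all $y'\in\mathfrak B$ with $y'\approx_my$.

We use induction on the depth of $\sigma$. Let $\eta$ be the argument of its main operator. By positivity, $\eta$ is equivalent to a combination, by $\wedge$ and $\vee$, of propositional formulas and members of the sets $\Sigma_j$ of smaller depth than $\sigma$. So the induction hypothesis yields:

(∗) Let $w^*$ and $w$ have the same valuation. Suppose each state of $w^*$ has the form $\langle t,m',s'\rangle$ with $s'\ge s-1$ and $m'\ge k$, where the corresponding state of $w$ lies in $\mathfrak B$ and is $\approx_{m'}$-equivalent to $t$. Then $w^*$ and $w$ satisfy the same preconditions, and $(w^*,\alpha)\vDash\eta$ implies $(w,\alpha)\vDash\eta$.

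If $\sigma=\widehat B_i\eta$, take a witnessing option $\langle o,m-1,s'\rangle$. The state $y'$ has an option $\approx_{m-1}$-equivalent to $o$, and (∗) applies.

Now let $\sigma$ be $B_i\eta$ or $C_G^i\eta$, and suppose $\sigma\notin\mathrm{Th}(y',g)$. This is witnessed by a path
$$(y_0\cdot o_1,\alpha_1),\ \dots,\ (y_{n-1}\cdot o_n,\alpha_n)$$
in the product, with $y_0=y'$ and $\alpha_1$ an event of $g$, whose last pair falsifies $\eta$. For $B_i\eta$ we have $n=1$. By transitivity, we may assume that no agent takes two consecutive steps, so that $y_l$ occurs in $o_l$ for $1\le l<n$. Replace $y_0$ by $\langle y,m,s\rangle$, and replace $o_l$ and $y_l$ for $l\ge1$ by $\langle o_l,m-l,s_l\rangle$ and $\langle y_l,m-l,s_l\rangle$, where
$$s_l=s-1\ \text{ if }n\le s,\qquad s_l=\max(s-l,0)\ \text{ if }n>s.$$
These are options of the respective states, because $(s-1)^2\le s^2-s$ and $(s-l)^2\le s^2-l$ for $l\le s$. Preconditions are preserved, so we obtain a path with the same events. If $n>s$, its last pair is unchanged. If $n\le s$, its last pair falsifies $\eta$ by (∗). Either way $\sigma\notin\mathrm{Th}(\langle y,m,s\rangle,g)$, which proves the Claim.

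Take $x^\circ=\langle x,K,r+1\rangle$. By the Claim it is $K$-worst. The states in its options have the form $\langle y,K-1,s'\rangle$ with $s'\ge r$, so they are $(K-1)$-worst. ∎

**Lemma 13** (From action models to labelings). *Suppose $\mathcal U$ respects $Z$ and satisfies condition (2) of Definition 4. Then some local inductive labeling is good at every legal world at which $\mathcal U$ is executable.*

*Proof.* For an $i$-state $x$, put $X(x)=\{(z_g,\mathrm{Th}_K(x,g))\mid g\text{ is an }i\text{-cell}\}$. This labeling is $K$-local, and $X(x)=Y_{\mathcal U}(x^\circ)$.

Let $q\in X(x)$. By (1), $q\in F(Y_{\mathcal U})(x^\circ)$. Suppose $e\in E(q)$ fits an option $(v,(y^*_j)_j)$ of $x^\circ$ under $Y_{\mathcal U}$. Let $(v,(y_j)_j)$ be an $\approx_{K-1}$-equivalent option of $x$. For $j\ne i$, the component $\Gamma_j$ of $e$ has the form
$$\mathrm{Th}(y_j^*,g')=\mathrm{Th}_{K-1}(y_j,g')\subseteq\mathrm{Th}_K(y_j,g').$$
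Enlarge each such component to the set on the right. The resulting draft lies in $E(q)$, forces everything that $e$ forces, and fits $(v,(y_j)_j)$ under $X$. The options of $x$ and $x^\circ$ match up to $\approx_{K-1}$ in both directions, so (F1) and (F2) transfer. Hence $q\in F(X)(x)$.

If $\mathcal U$ is executable at $(v,(x_i)_i)$, it is executable at $(v,(x_i^\circ)_i)$ and therefore achieves $\varphi$ there. By (1), $X$ is good at $(v,(x_i)_i)$. ∎

Lemmas 11 and 13 bound the number of events. To bound the depth of preconditions, we record the ways in which a labeling can be poor.

**Definition 14** (Profiles). A *record* of agent $i$ is a pair $(c,S)$, where $c$ is the color of some legal $i$-state and $S\subseteq P_i$. A *profile* is a set of records that contains all records $(c,P_i)$ and is closed under enlarging $S$. The profile of a labeling $X$ of all legal states is
$$\mathrm{Prof}(X)=\{(\mathrm{col}(x),S)\mid x\text{ is legal and }X(x)\subseteq S\}.$$
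Thus larger labelings have smaller profiles. For a profile $N$, an *$N$-labeling* is a labeling $\lambda$ of one legal structure with $(\mathrm{col}(x),\lambda(x))\in N$ for all its states. It need not be local. Define
$$\mathrm{St}(N)=\{(\mathrm{col}(x),S)\mid F(\lambda)(x)\subseteq S\text{ for some }N\text{-labeling }\lambda\},$$
$$D^n_N(x)=\bigcap\{F^n(\lambda)(x')\mid x'\approx_nx,\ \lambda\text{ is an }N\text{-labeling of the structure of }x'\}.$$

The labeling $D_N^n$ is $n$-local. It contains the promises that survive $n$ applications of $F$, whatever $N$ permits to happen beyond order $n$.

**Lemma 15** (Grafting). *Let $X$ be $k$-local and inductive, and let $N\subseteq\mathrm{Prof}(X)$ be a profile. Then $\mathrm{St}(N)\subseteq\mathrm{Prof}(X)$, and $\mathrm{Prof}(D^n_N)\subseteq\mathrm{Prof}(X)$ for all $n\ge k$.*

*Proof.* Let $\lambda$ be an $N$-labeling. We show by induction on $n$ that for each state $y$ of its structure there is a legal $y^*$ with
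$$y^*\approx_ny,\qquad\mathrm{col}(y^*)=\mathrm{col}(y),\qquad X(y^*)\subseteq F^n(\lambda)(y).$$
For $n=0$ this is the assumption on $N$. For $n+1$, replace every state in the options of $y$ by the state obtained for $n$. Give the resulting options to a new state $y^*$, added to the disjoint union of the structures involved. Then $y^*\approx_{n+1}y$. By Lemma 8, $y^*$ is legal and has the color of $y$. Finally, $X(y^*)\subseteq F(X)(y^*)\subseteq F^{n+1}(\lambda)(y)$.

The case $n=1$ gives the first claim. If $n\ge k$ and $y\approx_nx$, then $X(x)=X(y^*)\subseteq F^n(\lambda)(y)$. Hence $X\subseteq D_N^n$, which gives the second claim. ∎

Let $\mathcal R$ be the set of records, let $J=P\sqcup\{0\}$, and put $n_0=1+|\mathcal R|^{|J|}$. The size of $J$ is at most exponential in the size of the task, so $n_0$ is at most doubly exponential. By the small model property, $\mathcal R$ can be computed in doubly exponential time.

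**Lemma 16** (Stabilization). *If $\mathrm{St}(N)\subseteq N$, then $\mathrm{Prof}(D_N^n)$ has the same value for all $n\ge n_0$, denoted $\mathrm{Lim}(N)$. The operations $\mathrm{St}$ and $\mathrm{Lim}$ are computable in time doubly exponential in the size of the task.*

*Proof.* Let $T_n$ be the set of tuples $(\mathrm{col}(x_u),S_u)_{u\in J}$ such that the $x_u$ are pairwise $\approx_n$-equivalent legal states and $F^n(\lambda_u)(x_u)\subseteq S_u$ for some $N$-labelings $\lambda_u$. Unfolding the definitions gives three facts:

- $T_0$ consists of all $J$-tuples of records from $N$ that belong to one agent.
- $\mathrm{St}(N)$ is the projection of $T_1$ to any coordinate.
- A record $(c,S)$ of agent $i$ is in $\mathrm{Prof}(D_N^n)$ iff some $(c_u,S_u)_u\in T_n$ has $c_0=c$ and $q\notin S_q$ for all $q\in P_i\setminus S$.

For a set $T$ of such tuples, define $\Phi(T)$ as follows. Choose an agent $i$ and a nonempty set $O$ of pairs $(v,(t_j)_{j\ne i})$, where $t_j\in T$ belongs to agent $j$. For each $u\in J$, read the $u$-th projection of $O$ as the colored and labeled options of a new $i$-state. Put $(c_u,S_u)_u$ into $\Phi(T)$ if, for every $u$, this state is legal, has color $c_u$, and has an $F$-value contained in $S_u$. This is well defined by Lemma 8.

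We claim that $T_{n+1}=\Phi(T_n)$. Given witnesses $x_u,\lambda_u$ for a tuple in $T_{n+1}$, consider all families $(o_u)_u$ of pairwise $\approx_n$-equivalent options, with $o_u$ an option of $x_u$. Each family yields an element of $O$ if we record colors and $F^n(\lambda_u)$-values. Every option of every $x_u$ occurs in some family, so the tuple is in $\Phi(T_n)$.

Conversely, given $O$, choose witnesses for all tuples $t_j$ occurring in it. For each $u$, take the disjoint union of the $u$-th labeled structures. Add a state $x_u$ with the prescribed options and the label $P_i$. These states are legal and pairwise $\approx_{n+1}$-equivalent. By monotonicity of $F$, they witness membership in $T_{n+1}$.

The operator $\Phi$ is monotone. If $\mathrm{St}(N)\subseteq N$, then $T_1\subseteq T_0$. Hence the sequence $T_n$ decreases and is constant from $n_0$ on.

To compute $\Phi$, it suffices to try sets $O$ of exponential size. For each coordinate, keep the options provided by Lemma 8 and one option for each promise that violates (F2). Violations of (F1) persist when options are removed. There are only doubly exponentially many such sets $O$. ∎

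**Theorem 17** (Least profile). *There is a $2n_0$-local inductive labeling $X^*$ such that $\mathrm{Prof}(X^*)\subseteq\mathrm{Prof}(X)$ for every local inductive labeling $X$. Its profile is computable in doubly exponential time.*

*Proof.* Start with the profile $N$ consisting of the records $(c,P_i)$, and repeat the following step. If $\mathrm{St}(N)\not\subseteq N$, add $\mathrm{St}(N)$ to $N$. Otherwise add $\mathrm{Lim}(N)$. After at most $|\mathcal R|$ strict increases we reach a profile $N^*$ containing both $\mathrm{St}(N^*)$ and $\mathrm{Lim}(N^*)$.

Let $X$ be local and inductive. Each step preserves the inclusion $N\subseteq\mathrm{Prof}(X)$ by Lemma 15, since $\mathrm{Lim}(N)=\mathrm{Prof}(D^n_N)$ for arbitrarily large $n$. So $N^*\subseteq\mathrm{Prof}(X)$.

Put $D=D^{n_0}_{N^*}$. As $\mathrm{Prof}(D)\subseteq N^*$, the restriction of $D$ to any legal structure is itself an $N^*$-labeling. Taking $x'=x$ and $\lambda=D$ in the definition of $D$ gives $D\subseteq F^{n_0}(D)$. Define
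$$X^*=D\cup F(D)\cup\dots\cup F^{n_0-1}(D).$$
This labeling is $2n_0$-local. It is inductive, because
$$F(X^*)\supseteq F(D)\cup\dots\cup F^{n_0}(D)\supseteq X^*.$$
Finally, $\mathrm{Prof}(X^*)\subseteq\mathrm{Prof}(D)\subseteq N^*\subseteq\mathrm{Prof}(X^*)$. The time bound follows from Lemma 16. ∎

**Theorem 18** (Consistent update synthesis). *Whether a task with a positive goal has a solution is decidable in doubly exponential time. If it has one, then one can effectively construct a solution with at most exponentially many events and preconditions of at most doubly exponential modal depth.*

*Proof.* By Lemmas 11 and 13, a solution exists iff some local inductive labeling $X$ is good at all legal worlds satisfying $\psi$. The truth of $\psi$ at a world is determined by its valuation and colors. States from different legal structures can be combined into one world, and goodness is preserved when the sets $S_i$ grow. So the condition on $X$ is equivalent to the following one:

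> For every valuation $v$ and all records $(c_i,S_i)\in\mathrm{Prof}(X)$, one for each agent, if $v$ and the $c_i$ make $\psi$ true, then $(v,(S_i)_i)$ is good.

If any local inductive labeling passes this test, then $X^*$ does. By Theorem 17, the test for $X^*$ takes doubly exponential time. When it succeeds, $\mathcal U_{X^*}$ is a solution with the stated bounds.

Suitable formulas $\chi_q$ of depth at most $2n_0$ can then be found by enumeration. Indeed, inductiveness and goodness of given formulas are validity questions in $\mathcal L_C$, which are decidable by the small model property. ∎

The time bound concerns the decision problem. We do not claim it for writing out the preconditions.

**Theorem 19** (Global synthesis). *Whether a task with a positive goal has a global solution is decidable.*

*Proof.* Let $\mathrm{Att}$ be the greatest inductive labeling of a legal structure. Then $\mathrm{Att}=F(\mathrm{Att})$, and $\mathrm{Att}(x)$ depends only on the part reachable from $x$.

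The goal is attainable at a world iff $\mathrm{Att}$ is good there. One direction follows from (1), since $Y_{\mathcal U}\subseteq\mathrm{Att}$. For the other, note that on a finite structure $\mathrm{Att}$ is reached by finitely many applications of $F$ to the full labeling. So it agrees there with a local labeling, and Lemma 11 applies.

Now include $\mathrm{Att}(x)$ in the color of $x$. Since $\mathrm{Att}=F(\mathrm{Att})$, the first claim of Lemma 8 still holds. Its second claim was used only for the time bound. The valuation and the extended colors determine both the truth of $\psi$ and attainability. Hence the decision procedure of Theorem 18 applies, provided that we can compute which extended colors occur at legal states.

For this, view a belief structure as a graph whose nodes are states and options. The extended colors and the legality of all reachable states are expressible in the modal μ-calculus. An option has exactly one $j$-state, so in negation normal form all modalities leading from options to states can be written as boxes. Add the requirements that nodes have the correct sorts and that the necessary successors exist. Any finite model of the resulting formula yields a suitable belief structure if we keep one $j$-successor of each option. The μ-calculus is decidable and has the finite model property [21], so the occurring colors are computable. ∎

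## 4 The Role of Positivity

We show that positivity cannot be dropped and that the time bound of Theorem 18 is optimal. Both reductions use two agents $a,b$, the trigger $\top$, and the trivial scope.

With two agents, an option $(v,y)$ of $x$ is an *edge* from $x$ to $y$, which we identify with the world $x\cdot(v,y)$. An updated model is again such a graph. Its states are pairs $(x,g)$ of a state and a cell. Each event of $g$ whose precondition holds on an edge leaving $x$ produces a copy of that edge.

Our backgrounds include $B_a\tau\wedge B_b\neg\tau$ for an atom $\tau$. An edge thus shows who owns its source, so formulas of $\mathcal L$ can speak about the edges leaving its source and those leaving its target. The formula
$$\boxplus\eta:=B_aC\eta$$
says that $\eta$ holds on every edge reachable from the current $a$-state.

The other atoms encode a *letter* on each edge. Some letters are *marks*, and the background requires every state to have outgoing edges with all marks. The *tag* of a state in the updated model is the set of marks on its outgoing edges. An update can therefore write information by deleting edges. We use nonempty sets of marks as codes for the tags named below.

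We describe action models by finite automata with transitions $u\xrightarrow{\chi}u'$, where $\chi\in\mathcal L$. For each agent $i$, a transition gives an *$i$-event* with precondition $\chi$. Its $i$-successors are the $i$-events of the transitions leaving $u$. Its successors for the other agent $j$ are the $j$-events of the transitions leaving $u'$. Each node has a tag and has transitions, to a default node, for exactly the marks in this tag. The update is then consistent, and the copies of states made at a node carry its tag. A point selects a start node for $a$ and the default node for $b$.

**Theorem 20** (Undecidability). *The existence of a solution and the existence of a global solution are both undecidable. This holds for two agents, trigger $\top$, the trivial scope, and goals with exactly one negative occurrence of common belief.*

*Proof.* Take a deterministic Turing machine on a one-way infinite, initially blank tape. By adding a step counter, assume that it never repeats a configuration. Write its configurations as eventually blank sequences $c_0,c_1,\dots\in\Delta^{\mathbb N}$, where the machine state is included in the scanned symbol and $c_0$ is blank except at position 0. For a nonhalting $c_j$, a local rule $f$ gives
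$$c_{j+1}(h)=f\bigl(c_j(h-1),c_j(h),c_j(h+1)\bigr),\qquad\text{where }c_j(-1)=\#.$$
Let $f$ take the new value $\dagger$ whenever its middle argument contains the halting state.

**The task.** Besides marks, we use a letter $\mathsf n$ and *$\mathsf d$-letters* $\mathsf d_\gamma$ for $\gamma\in\Delta\cup\{?\}$. The background also requires every state to have an outgoing $\mathsf n$-edge and an outgoing $\mathsf d$-edge. The table lists the tags and the permitted edges between them. All other edges must lead to the tag $\mathit{idle}$.

| Source | Target of an $\mathsf n$-edge | Target of a $\mathsf d$-edge |
|---|---|---|
| $\mathit{top}$ | $\mathit{mid}$ | $\mathit{idle}$ |
| $\mathit{mid}$ | $\iota_0$ or any $(\#,\gamma_2,\gamma_3)$ | $\mathit{idle}$ |
| $\iota_0$ | $\iota_1$ | $[*,c_0(0)]$ |
| $\iota_1$ | $\iota_1$ | $[*,\text{blank}]$ |
| $(\gamma_1,\gamma_2,\gamma_3)$ | any $(\gamma_2,\gamma_3,\gamma_4)$ | $[\gamma_2,f(\gamma_1,\gamma_2,\gamma_3)]$ |
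| $[\delta,\delta']$ | $\mathit{idle}$ | $[\delta,\delta']$ |
| $\mathit{idle}$ | $\mathit{idle}$ | $\mathit{idle}$ |

We use the following formulas of $\mathcal L$ about an edge:

- $\mathsf{top}$: the source has tag $\mathit{top}$.
- $\mathsf{rule}$: the edge is permitted, and its source has an outgoing $\mathsf n$-edge and an outgoing $\mathsf d$-edge.
- $\mathsf{old}$: if the source has tag $[\delta,\delta']$ and the letter is $\mathsf d_\gamma$ with $\gamma\in\Delta$, then $\delta\in\{\gamma,*\}$.
- $\mathsf{new}$: if the source has tag $[\delta,\delta']$, then $\delta'\ne\dagger$; if moreover the letter is $\mathsf d_\gamma$ with $\gamma\in\Delta$, then $\delta'=\gamma$.

The goal is
$$\varphi=B_a\mathsf{top}\ \wedge\ \boxplus\mathsf{rule}\ \wedge\ \widehat B_a\Bigl(\mathsf n\wedge\widehat B_b(\mathsf n\wedge\boxplus\mathsf{old})\wedge\neg\widehat B_b(\mathsf n\wedge\boxplus\mathsf{new})\Bigr).$$

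**If the machine halts, there is a solution.** Whenever $c_m$ exists, define an automaton $\mathcal U_m$ as follows. From its start node, tagged $\mathit{top}$, it branches on $\mathsf n$ into copies $j=-1,0,\dots,m$, each starting with the tag $\mathit{mid}$. Each copy follows the table deterministically. Along further $\mathsf n$-edges, copy $-1$ writes $\iota_0,\iota_1,\iota_1,\dots$, and copy $j\ge0$ writes the successive three-symbol windows of $c_j$. The default node is tagged $\mathit{idle}$. The automaton is finite because configurations are eventually blank. Its point has precondition $\top$, and it establishes the first two conjuncts of $\varphi$ in every legal model.

Say that an $a$-state *matches* a configuration $c$ if the following holds for all $h$. Whenever a path from the state consists of $h$ $\mathsf n$-edges followed by at least two $\mathsf d$-edges, and its last letter is $\mathsf d_\gamma$ with $\gamma\in\Delta$, we have $\gamma=c(h)$.

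Fix an $\mathsf n$-successor $x$ of the initial $a$-state, and let $y$ be an $\mathsf n$-successor of $x$. In copy $j$:

- $\boxplus\mathsf{old}$ holds at $y$ iff $j=-1$ or $y$ matches $c_j$;
- if $c_j$ is halting, $\boxplus\mathsf{new}$ fails at $y$; otherwise, and for $j=-1$, it holds iff $y$ matches $c_{j+1}$.

Suppose $c_m$ is halting. Take the largest $j\le m$ such that $j=-1$ or some such $y$ matches $c_j$. Copy $j$ witnesses the third conjunct. So $\mathcal U_m$ is a solution, and hence also a global solution.

**If the machine does not halt, there is no global solution.** Every solution is a global solution, so this will complete the proof. Suppose $\mathcal U$ is a global solution with preconditions of depth at most $k$.

The *comb* of a configuration $c$ has a spine $s_0^c,s_1^c,\dots$ of $\mathsf n$-edges, starting at an $a$-state. From $s_h^c$ starts a *tooth* of $k+2$ edges with letter $\mathsf d_?$, followed by one edge with letter $\mathsf d_{c(h)}$. This last edge leads to one of two junk states, one for each agent. All edges still required by the background also lead to junk states, with $\mathsf d_?$ as the $\mathsf d$-letter. Each spine or tooth state has exactly one $\mathsf n$-edge and one $\mathsf d$-edge. We fold the blank tail of the spine into a cycle of length two, so that the comb is finite. The state $s_0^c$ matches $c$ and no other configuration.

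Let $I$ be a finite set of configurations of the run, with $c_0\in I$. Define a legal pointed model $\mathcal M_I$ as follows. Its $a$-state has one $\mathsf n$-edge, to a state $x$, and $x$ has $\mathsf n$-edges to $s_0^c$ for all $c\in I$. The remaining required edges lead to junk. The initial $b$-state is junk, and the initial valuation is fixed. If $m$ is the largest index with $c_m\in I$, then $\mathcal U_m$ achieves $\varphi$ at $\mathcal M_I$ through copy $m$. Hence $\mathcal U$ must achieve $\varphi$ at every $\mathcal M_I$.

Consider the initial $a$-state, $x$, the spine states, and the first state after the spine on each tooth. Their $\approx_{k+1}$-classes depend neither on $I$ nor on $c$. So we can fix one point of $\mathcal U$ that is executable at all $\mathcal M_I$. Moreover, the same events survive on corresponding edges leaving these states. In particular, the following are independent of $I$ and $c$:

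- the set $\mathcal G$ of cells $g$ such that $(s_0^c,g)$ is reached by two $\mathsf n$-edges;
- for $g\in\mathcal G$, the tag of $(s_0^c,g)$;
- for $g\in\mathcal G$, the set $\Lambda(g,h)$ of tags reached from $(s_0^c,g)$ by $h$ $\mathsf n$-edges and one $\mathsf d$-edge.

Also, a copy of $x$ with an $\mathsf n$-edge to $(s_0^c,g)$ has one to $(s_0^{c'},g)$ for every $c'\in I$.

Let $g\in\mathcal G$ and let $c$ be on the run. Since $\boxplus\mathsf{rule}$ holds, $\Lambda(g,h)$ is a nonempty set of pairs, and each pair is carried unchanged to the end of the tooth. Consequently, at $(s_0^c,g)$,
$$\boxplus\mathsf{old}\text{ holds iff }\delta\in\{c(h),*\}\text{ for all }h\text{ and all }[\delta,\delta']\in\Lambda(g,h),$$
$$\boxplus\mathsf{new}\text{ holds iff }\delta'=c(h)\text{ for all }h\text{ and all }[\delta,\delta']\in\Lambda(g,h).$$

If the tag of $(s_0^c,g)$ is $\iota_0$, then $\boxplus\mathsf{new}$ holds for $c=c_0$. Otherwise $*$ does not occur in any $\Lambda(g,h)$, so $\boxplus\mathsf{old}$ holds for at most one configuration $c_{j(g)}$ of the run. When this configuration exists, every window reached by $h$ $\mathsf n$-edges has middle symbol $c_{j(g)}(h)$. Consecutive windows overlap, so it is the window of $c_{j(g)}$ at $h$. Therefore $\boxplus\mathsf{new}$ holds for $c=c_{j(g)+1}$.

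Let $I$ consist of $c_0$ and all the configurations $c_{j(g)+1}$. This set is finite because $\mathcal U$ is finite. In the update of $\mathcal M_I$, every copy of $x$ reached by one $\mathsf n$-edge that has an $\mathsf n$-successor satisfying $\boxplus\mathsf{old}$ also has one satisfying $\boxplus\mathsf{new}$. So $\varphi$ fails, a contradiction. ∎

The action models $\mathcal U_m$ have propositional preconditions. Hence Theorem 20 remains true if only propositional preconditions are allowed, as in the action models synthesized in [19].

**Theorem 21** (Complexity). *The existence of a solution for tasks with positive goals is 2EXPTIME-complete. Hardness holds for two agents, trigger $\top$, and the trivial scope.*

*Proof.* The upper bound is Theorem 18. Every language in 2EXPTIME is accepted by an alternating Turing machine that uses $2^m$ cells, with $m$ polynomial in the input length, and all of whose computations halt [5]. Assume that there are two instructions for each nonhalting machine state and scanned symbol.

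A *fact* says that a given cell holds a given symbol, or that the head is at a given cell in a given machine state. A *step* $s$ consists of a cell, a nonrejecting machine state, a symbol, and an instruction for them. For an accepting state the instruction is $\mathit{stop}$. Let $\mathrm{need}(s)$ be the two facts that $s$ presupposes, and $\mathrm{add}(s)$ the two facts that replace them if the instruction is not $\mathit{stop}$.

Use the steps, coded in binary, as letters. The background requires every state to have an outgoing step edge. All step edges leaving a state must agree on cell, machine state, and symbol. If that machine state is universal, both instructions must occur.

The tags are the facts and two further tags, $\mathit{none}$ and $\mathit{done}$. An edge with letter $s$ from a tag $\ell\ne\mathit{done}$ to a tag $\ell'$ is *allowed* if

- $\ell\in\mathrm{need}(s)$ and $\ell'=\mathit{done}$, or
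- the instruction of $s$ is not $\mathit{stop}$ and $\ell'\in(\{\ell\}\cup\mathrm{need}(s))\setminus\mathrm{add}(s)$.

The goal has two conjuncts. The first says that the tag of the initial $a$-state is $\mathit{none}$ or a fact false in the initial configuration. The second, written with $\boxplus$, says that every reachable state not tagged $\mathit{done}$ has an allowed outgoing edge. The goal is positive, and all formulas have polynomial size.

Suppose the machine accepts. Turn an accepting computation tree into a legal structure, sending marks and $\mathit{stop}$ edges to junk states. In an update achieving the goal, follow allowed edges from the root. By induction, the current tag is always $\mathit{none}$ or a fact false in the current configuration. It is therefore never in $\mathrm{need}(s)$, and at a leaf no edge is allowed. So there is no solution.

Suppose the machine rejects, and let $L$ bound the length of its computations. In any legal structure, follow step edges from the initial $a$-state while their needed facts are true. At universal states, choose the instruction so as to remain in rejected configurations. Within $L+1$ edges we meet a step that needs a false fact. This fact was either false all along or last made false by some earlier step. In the first case, use it as the tag from the start. In the second, start with $\mathit{none}$ and switch to it at that step. This gives an allowed path to $\mathit{done}$ of length at most $L+1$.

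For each tag $\ell$ and each $l\le L+1$, a formula of $\mathcal L$ says that some path of length at most $l$ from a state can be tagged in an allowed way from $\ell$ to $\mathit{done}$. Take an automaton with nodes $(\ell,l)$, tagged $\ell$, and a default node tagged $\mathit{done}$. It moves from $(\ell,l)$ to $(\ell',l-1)$ on each step edge that allows this change of tags and whose target satisfies the formula for $(\ell',l-1)$. For each permitted initial tag $\ell$, use a point with start node $(\ell,L+1)$, guarded by the corresponding formula. This is a solution. Since 2EXPTIME is closed under complement, hardness follows. ∎

## 5 Conclusions

We studied when one finite K45 action model can establish a goal with common belief, consistently and within a given scope, in the finite KD45 models of a commonly believed modal background. We showed that:

(i) for positive goals the problem is 2EXPTIME-complete, with computable bounds on the number of events and the depth of preconditions;

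(ii) for positive goals it is decidable whether a global solution exists;

(iii) one negative occurrence of common belief makes both problems undecidable.

Positive goals include arbitrary negations and disjunctions of individual beliefs, and scopes include both nested private updates and updates private to a group.

*Future work.* Our solutions preserve all beliefs outside the scope, but they are not claimed to minimize change inside it. We have not determined the complexity of global synthesis or the optimal size of preconditions. The proofs also leave open what happens when preconditions or backgrounds may contain common belief, and when models and action models must be S5.
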